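# A Short Proof of Infeasibility Detection in the Alternating Direction Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider minimizing a convex quadratic function subject to $Ax\in\mathcal C$, where $\mathcal C$ is a nonempty closed convex set. Banjac, Goulart, Stellato, and Boyd showed, for $\mathcal C$ the product of a compact set and a translated cone, that the differences of consecutive iterates of a version of the alternating direction method of multipliers converge, and that nonzero limits certify primal or dual infeasibility. We give a short, self-contained proof of their theorem. It holds for every such convex set $\mathcal C$, all fixed positive penalty parameters, and every fixed relaxation parameter in $]0,2[$. The proof first extracts the certificates from the duality gap along a subsequence of the iterates, and then uses them to show that the differences converge. It relies on one identity for a single step of the algorithm, and invokes no result from fixed-point or monotone operator theory.

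## 1 Introduction

The alternating direction method of multipliers (ADMM) underlies several solvers for quadratic and conic programs, including OSQP [SBG+20]. Such a solver must also recognize problems that have no solution. The theoretical basis for doing so is a theorem of Banjac, Goulart, Stellato, and Boyd [BGSB19, Thm. 5.1]: the differences of consecutive primal and dual iterates converge, and each limit, if nonzero, is a certificate of infeasibility. The theorem allows the primal and dual problems to be infeasible at the same time.

The original proof views ADMM as the iteration of an averaged operator [LM79], and obtains the limits from theorems of Pazy [Paz71] and of Baillon, Bruck, and Reich [BBR78]. It then identifies them by studying projections onto a compact set and onto a translated cone. The authors in [BL21] extend this argument to arbitrary closed convex sets and to Hilbert spaces, by means of a general result on projections of divergent sequences. The author in [Ban21] treats the unrelaxed Douglas-Rachford method for general convex functions, starting from the description in [BHM16] of the range of its displacement map; see also [RLY19, BM21]. Related certificates are obtained for the primal-dual hybrid gradient method in [JMV23], and for a linear-system-free variant of ADMM with box constraints in [BPMI26].

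The proofs in [BGSB19, BL21, Ban21] all begin by quoting the existence of a limit, and then determine its properties. In this paper we reverse the order. The duality gap at an iterate is bounded above by the one-step decrease of a squared norm, so a suitable cluster point of the normalized iterates already satisfies the certificate conditions. These conditions confine every difference of iterates to a half-space, which forces the differences to converge. Apart from linear algebra and elementary limits, we use only the variational inequality that characterizes a projection, and the Bolzano-Weierstrass theorem. We recover the full theorem, including the exact certificate values in [BGSB19, Prop. 5.2], for a convex quadratic objective and any nonempty closed convex constraint set. The contribution is the proof; the results are known from the works above.

Sections 2 and 3 fix the notation and the problem. Section 4 states the algorithm and derives the identity on which the proof rests. Section 5 proves the theorem and compares the argument with earlier ones, and Section 6 concludes.

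## 2 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbf S^n_+$ for the symmetric positive semidefinite matrices of order $n$. The differences of a sequence $\{x^k\}$ are $\delta x^{k+1}:=x^{k+1}-x^k$.

Let $\mathcal C\subseteq\mathbf R^m$ be nonempty, closed, and convex. Its *support function*, its *recession cone*, and its *normal cone* at $z\in\mathcal C$ are

$$
\begin{aligned}
S_{\mathcal C}(y)&:=\sup_{z\in\mathcal C}\langle y,z\rangle,\\
\mathcal C^\infty&:=\{d: z+\tau d\in\mathcal C\text{ for all }z\in\mathcal C,\ \tau\ge0\},\\
N_{\mathcal C}(z)&:=\{y:\langle y,z'-z\rangle\le0\text{ for all }z'\in\mathcal C\}.
\end{aligned}
$$

The *projection* $z=\Pi_{\mathcal C}(v)$ is characterized by $z\in\mathcal C$ and $v-z\in N_{\mathcal C}(z)$. The *polar* of a cone $\mathcal K$ is $\mathcal K^\circ:=\{y:\langle y,d\rangle\le0\text{ for all }d\in\mathcal K\}$.

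## 3 Problem Description

Let $P\in\mathbf S^n_+$, $q\in\mathbf R^n$, and $A\in\mathbf R^{m\times n}$, and let $\mathcal C\subseteq\mathbf R^m$ be nonempty, closed, and convex. We study the problem

$$
\begin{array}{ll}\text{minimize}&\tfrac12x^TPx+q^Tx\\ \text{subject to}&Ax\in\mathcal C\end{array}\tag{1}
$$

and its dual

$$
\begin{array}{ll}\text{maximize}&-\tfrac12x^TPx-S_{\mathcal C}(y)\\ \text{subject to}&Px+q+A^Ty=0,\quad y\in(\mathcal C^\infty)^\circ.\end{array}\tag{2}
$$

The product structure imposed on $\mathcal C$ in [BGSB19, Assumption 3.1] will not be needed.

### 3.1 Optimality Conditions

The first-order optimality conditions for (1) are

$$
Ax=z,\qquad Px+q+A^Ty=0,\qquad z\in\mathcal C,\quad y\in N_{\mathcal C}(z).\tag{3}
$$

The *duality gap* at $(x,y)$ is the difference $\langle Px,x\rangle+\langle q,x\rangle+S_{\mathcal C}(y)$ of the two objectives. We use this term whether or not the point is feasible.

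### 3.2 Infeasibility Certificates

A *certificate of primal infeasibility* is a vector $\bar y$ with

$$
A^T\bar y=0,\qquad S_{\mathcal C}(\bar y)<0,\tag{4}
$$

and a *certificate of dual infeasibility* is a vector $\bar x$ with

$$
P\bar x=0,\qquad A\bar x\in\mathcal C^\infty,\qquad\langle q,\bar x\rangle<0.\tag{5}
$$

Indeed, under (4) a feasible point $x$ of (1) would give $0=\langle\bar y,Ax\rangle\le S_{\mathcal C}(\bar y)<0$. Under (5), a feasible point $(x,y)$ of (2) would give $\langle q,\bar x\rangle=-\langle y,A\bar x\rangle\ge0$.

## 4 Alternating Direction Method of Multipliers (ADMM)

Fix $\rho>0$, $\sigma>0$, $\alpha\in\,]0,2[$, and any starting point $(x^0,z^0,y^0)$. After eliminating the variable $\tilde z=A\tilde x$, we can write [BGSB19, Algorithm 1] as

$$
\begin{aligned}
\tilde x^k&=\operatorname*{argmin}_x\ \tfrac12x^TPx+q^Tx+\tfrac\sigma2\|x-x^k\|^2+\tfrac\rho2\|Ax-z^k+\rho^{-1}y^k\|^2\\
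x^{k+1}&=\alpha\tilde x^k+(1-\alpha)x^k\\
v^{k+1}&=\alpha A\tilde x^k+(1-\alpha)z^k+\rho^{-1}y^k\\
z^{k+1}&=\Pi_{\mathcal C}(v^{k+1})\\
y^{k+1}&=\rho(v^{k+1}-z^{k+1}).
\end{aligned}\tag{6}
$$

The last two lines give

$$
z^k\in\mathcal C,\qquad y^k\in N_{\mathcal C}(z^k),\qquad v^k=z^k+\rho^{-1}y^k\tag{7}
$$

for $k\ge1$. Discarding the starting point, we assume that (7) holds for all $k\ge0$.

### 4.1 Reformulation in Terms of Residuals

Give $\mathbf R^n\times\mathbf R^m$ the inner product $\langle(x,v),(x',v')\rangle_M:=\sigma\langle x,x'\rangle+\rho\langle v,v'\rangle$, with norm $\|\cdot\|_M$. Define

$$
s^k:=(x^k,v^k),\qquad r^k:=(x^k-\tilde x^k,\ z^k-A\tilde x^k),\qquad L(x,y):=(x,\ Ax+\rho^{-1}y).
$$

The linear map $L$ is invertible, and (6) and (7) give

$$
s^{k+1}=s^k-\alpha r^k,\qquad s^k-r^k=L(\tilde x^k,y^k).\tag{8}
$$

Setting the gradient to zero in the first line of (6), we get

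$$
P\tilde x^k+q+A^Ty^k=\sigma(x^k-\tilde x^k)+\rho A^T(z^k-A\tilde x^k).\tag{9}
$$

Hence, for all $(x,y)$,

$$
\boxed{\ \langle r^k,L(x,y)\rangle_M=\langle P\tilde x^k+q+A^Ty^k,\,x\rangle+\langle z^k-A\tilde x^k,\,y\rangle.\ }\tag{10}
$$

## 5 Asymptotic Behavior of ADMM

The proof consists of three uses of (10). We evaluate it at a difference of iterates, then at an iterate, and finally at the certificates. The first use gives the growth rate of $s^k$.

**Lemma 5.1.** The sequences $\|\delta s^k\|_M$ and $\frac1k\|s^k\|_M$ converge to the same finite limit $\ell$.

*Proof.* Let $\Delta$ denote the difference between the values at two indices $k$ and $j$. Subtract the two instances of (10) and take $(x,y)=(\Delta\tilde x,\Delta y)$. The terms containing $A$ cancel, so by (8) and (7),

$$
\langle\Delta r,\Delta s-\Delta r\rangle_M=\langle P\Delta\tilde x,\Delta\tilde x\rangle+\langle\Delta z,\Delta y\rangle\ge0.
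$$

Expanding $\|\Delta s-\alpha\Delta r\|_M^2$ now gives

$$
\|s^{k+1}-s^{j+1}\|_M^2+\alpha(2-\alpha)\|r^k-r^j\|_M^2\le\|s^k-s^j\|_M^2.\tag{11}
$$

The case $j=k+1$ shows that $\|\delta s^{k+1}\|_M=\alpha\|r^k\|_M$ decreases to some $\ell\ge0$, and that $r^{k+1}-r^k\to0$. Applying (11) repeatedly, we obtain for each fixed $N$

$$
\|s^N-s^0\|_M\ge\lim_{k\to\infty}\|s^{k+N}-s^k\|_M=\lim_{k\to\infty}\alpha\|r^k+\dots+r^{k+N-1}\|_M=N\ell.
$$

On the other hand, $\|s^N-s^0\|_M\le\sum_{k=1}^N\|\delta s^k\|_M=N\ell+o(N)$. $\square$

We next find candidates for the certificates, before knowing that the differences converge.

**Proposition 5.1.** There is a pair $(\xi,\eta)$ with $\|L(\xi,\eta)\|_M\le\ell$ such that

$$
P\xi=0,\qquad A\xi\in\mathcal C^\infty,\qquad A^T\eta=0,\qquad\langle q,\xi\rangle+S_{\mathcal C}(\eta)\le-\ell^2/\alpha.\tag{12}
$$

*Proof.* Taking $(x,y)=(\tilde x^k,y^k)$ in (10) yields the duality gap

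$$
g_k:=\langle r^k,s^k-r^k\rangle_M=\langle P\tilde x^k,\tilde x^k\rangle+\langle q,\tilde x^k\rangle+S_{\mathcal C}(y^k),
$$

because $\langle z^k,y^k\rangle=S_{\mathcal C}(y^k)$ by (7). From (8),

$$
\|s^k\|_M^2-\|s^{k+1}\|_M^2=2\alpha g_k+\alpha(2-\alpha)\|r^k\|_M^2\ge2\alpha g_k.
$$

Summing and using Lemma 5.1, we get $2\alpha\sum_{k<N}g_k\le-\ell^2N^2+o(N^2)$. Since $2\sum_{k<N}k\sim N^2$, it follows that $\liminf g_k/k\le-\ell^2/\alpha$.

By Lemma 5.1, $r^k$ is bounded and $\frac1k\|L(\tilde x^k,y^k)\|_M\to\ell$. We can therefore pass to a subsequence that realizes the lower limit and along which $\frac1k(\tilde x^k,y^k)$ converges. Call its limit $(\xi,\eta)$; it satisfies the norm bound. The remaining limits in this proof are taken along this subsequence.

For every $z\in\mathcal C$,

$$
\tfrac1k\langle P\tilde x^k,\tilde x^k\rangle+\langle q,\tfrac1k\tilde x^k\rangle+\langle z,\tfrac1ky^k\rangle\le g_k/k.
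$$

The first term is nonnegative, so $\langle q,\xi\rangle+\langle z,\eta\rangle\le-\ell^2/\alpha$, which is the inequality in (12). The first term is also bounded above, so $\langle P\xi,\xi\rangle=0$, and thus $P\xi=0$.

The right-hand side of (9) is bounded, so dividing (9) by $k$ gives $A^T\eta=-P\xi=0$. Finally, $z^k-A\tilde x^k$ is bounded, so $\frac1kz^k\to A\xi$. For $z\in\mathcal C$ and $\tau\ge0$, the point $z+\tau A\xi$ is then the limit of $(1-\frac\tau k)z+\frac\tau kz^k$, which lies in $\mathcal C$ once $k\ge\tau$. Hence $A\xi\in\mathcal C^\infty$. $\square$

The properties (12) now force convergence of the whole sequence of differences.

**Proposition 5.2.** For $(\xi,\eta)$ as in Proposition 5.1, we have $(\delta x^k,\delta z^k,\delta y^k)\to(\xi,A\xi,\eta)$, and

$$
\langle q,\xi\rangle=-\frac{\sigma\|\xi\|^2+\rho\|A\xi\|^2}{\alpha},\qquad S_{\mathcal C}(\eta)=-\frac{\|\eta\|^2}{\alpha\rho}.\tag{13}
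$$

*Proof.* Put $a:=L(\xi,0)$ and $b:=L(0,\eta)$, so that $\|a+b\|_M\le\ell$ and $\langle a,b\rangle_M=\langle A\xi,\eta\rangle=0$. For every $k$, identity (10) gives

$$
\begin{aligned}
\langle r^k,a\rangle_M&=\langle q,\xi\rangle+\langle y^k,A\xi\rangle\le\langle q,\xi\rangle,\\
\langle r^k,b\rangle_M&=\langle z^k,\eta\rangle\le S_{\mathcal C}(\eta),
\end{aligned}\tag{14}
$$

where the first inequality holds because $z^k+A\xi\in\mathcal C$ and $y^k\in N_{\mathcal C}(z^k)$. Adding the two lines and using (12) and $\delta s^{k+1}=-\alpha r^k$, we obtain

$$
\langle\delta s^{k+1},a+b\rangle_M\ge\ell^2.\tag{15}
$$

Consequently,

$$
\|\delta s^{k+1}-(a+b)\|_M^2\le\|\delta s^{k+1}\|_M^2-\ell^2\to0.
$$

Thus $(\delta x^k,\delta v^k)\to a+b=(\xi,A\xi+\rho^{-1}\eta)$, and $r^k$ converges. By (8), $L(\delta\tilde x^k,\delta y^k)=\delta s^k-\delta r^k\to L(\xi,\eta)$. Hence $\delta y^k\to\eta$, and $\delta z^k=\delta v^k-\rho^{-1}\delta y^k\to A\xi$.

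In the limit, (14) becomes

$$
-\|a\|_M^2/\alpha\le\langle q,\xi\rangle,\qquad-\|b\|_M^2/\alpha\le S_{\mathcal C}(\eta).
$$

The left-hand sides sum to at least $-\ell^2/\alpha$, and by (12) the right-hand sides sum to at most $-\ell^2/\alpha$. Both are therefore equalities, which is (13). $\square$

### 5.1 Optimality and Infeasibility Certificates

The main theorem can now be read off.

**Theorem 5.1** (Infeasibility)**.** Let $P\in\mathbf S^n_+$, let $\mathcal C$ be nonempty, closed, and convex, and let $\rho>0$, $\sigma>0$, and $\alpha\in\,]0,2[$. From any starting point, the differences $(\delta x^k,\delta z^k,\delta y^k)$ generated by (6) converge to a limit $(\delta x,\delta z,\delta y)$ with $\delta z=A\delta x$. Moreover:

(i) If $\delta y\ne0$, then $\delta y$ satisfies (4), and problem (1) is infeasible.

(ii) If $\delta x\ne0$, then $\delta x$ satisfies (5), and problem (2) is infeasible.

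(iii) If both are nonzero, then both problems are infeasible.

*Proof.* By Proposition 5.2, the limit exists and $(\delta x,\delta y)=(\xi,\eta)$. The linear and conic conditions in (4) and (5) are contained in (12), and the strict inequalities follow from (13). Infeasibility follows as in Section 3.2. $\square$

This completes the proof of [BGSB19, Thm. 5.1]. The same formulas settle the case of zero limits and give a converse; compare [BGSB19, Prop. 5.3] and [Ban21].

**Corollary 5.1.** Under the assumptions of Theorem 5.1:

(i) If $\delta x=0$ and $\delta y=0$, then $Ax^k-z^k\to0$ and $Px^k+q+A^Ty^k\to0$.

(ii) If some $\bar y$ satisfies (4), then $\delta y\ne0$. If some $\bar x$ satisfies (5), then $\delta x\ne0$.

*Proof.* (i): Here $r^k\to0$, so $x^k-\tilde x^k\to0$ and $z^k-A\tilde x^k\to0$. Now use (9).

(ii): The derivation of (14) applies with $\bar y$ in place of $\eta$, or with $\bar x$ in place of $\xi$. Taking limits and using $A^T\bar y=0$ or $A^T\delta y=0$, respectively, we obtain

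$$
-\frac{\langle\delta y,\bar y\rangle}{\alpha\rho}\le S_{\mathcal C}(\bar y)<0,\qquad-\frac{\sigma\langle\delta x,\bar x\rangle+\rho\langle A\delta x,A\bar x\rangle}{\alpha}\le\langle q,\bar x\rangle<0.\qquad\square
$$

**Remark 5.1.** In [BGSB19] the limits are introduced by projection formulas, which we can recover as follows. Let $T$ be the map $s^k\mapsto s^{k+1}$, with $z^k=\Pi_{\mathcal C}(v^k)$ and $y^k=\rho(v^k-z^k)$. The derivation of (15) is valid for a step from any point $s$, so $\delta s:=(\delta x,\delta v)=\lim\delta s^k$ satisfies $\langle Ts-s,\delta s\rangle_M\ge\|\delta s\|_M^2$ for all $s$. Hence $\delta s$ is the unique point of least norm in the closure of the range of $T-\mathrm{Id}$.

Further, $\delta v=\delta z+\rho^{-1}\delta y$ is an orthogonal sum. Here $\delta z\in\mathcal C^\infty$, and $\delta y\in(\mathcal C^\infty)^\circ$ because $S_{\mathcal C}(\delta y)$ is finite. The characterization of projections gives $\delta z=\Pi_{\mathcal C^\infty}(\delta v)$ and $\delta y=\rho\,\Pi_{(\mathcal C^\infty)^\circ}(\delta v)$. Averaging the differences also gives $\frac1k(x^k,z^k,y^k)\to(\delta x,\delta z,\delta y)$.

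**Remark 5.2.** Theorem 5.1 holds with norm convergence in real Hilbert spaces, as in [BL21], when $A$ is bounded and $P$ is bounded, self-adjoint, and positive semidefinite. The only change is to take a weakly convergent subsequence in Proposition 5.1. Its conclusions persist because bounded linear maps are weakly continuous, $\mathcal C$ is weakly closed, and both the norm and $x\mapsto\langle Px,x\rangle$ are weakly lower semicontinuous.

### 5.2 Relation to Earlier Proofs

Several ingredients above come from earlier work.

- Pairing the optimality condition with the iterate, and closing with two inequalities whose sum is tight, are ideas from [BGSB19, Prop. 5.2] and [BL21, Prop. 4.4]. These are the closest earlier proofs.
- Identity (10) expresses the proximal-point interpretation of ADMM [EB92]. The map $L$ appears, for a related method, in [BPMI26, Thm. 3.1].
- Lemma 5.1 is a standard estimate for averaged iterations; see [BBR78, RS87].
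- Deducing convergence from a linear lower bound such as (15) follows the approach of [KN81]. Passing to times of nearly maximal growth is in the spirit of [Kar01].

The simplification comes from taking that linear bound from the duality gap. A single inequality, the last one in (12), then proves both that the differences converge and that their limits are certificates. The convergence theorems of [Paz71, BBR78] are thus not needed as inputs. A reader willing to quote the convergence of $\delta s^k$ from [BBR78] can omit Lemma 5.1.

We also never determine the limit of $\frac1k\Pi_{\mathcal C}(v^k)$ or $\frac1k\langle z^k,y^k\rangle$ from the geometry of $\mathcal C$. This removes the projection results [BGSB19, Lem. A.3–A.5] and [BL21, Prop. 3.2], together with the use of Moreau's decomposition theorem. The range theorem and the conjugate and recession function calculus used in [Ban21] are not needed either. That paper does, however, cover nonquadratic objectives, which we do not treat.

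## 6 Conclusions

We have given an elementary proof that nonzero limits of the ADMM differences certify infeasibility, for convex quadratic objectives, closed convex constraint sets, and fixed parameters $\rho,\sigma>0$ and $\alpha\in\,]0,2[$. One identity, evaluated at three kinds of points, supplies the growth rate of the iterates, the certificates, and the convergence of the differences. Simultaneous primal and dual infeasibility requires no separate argument.
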